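\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propos}{Proposition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}
\title{Tipping without warning under optimal control: critical exponents, Arrhenius Law and the shallow lake problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe how a steady state of a discounted control problem with small additive noise ceases to be optimal while it is still a hyperbolic attractor. The results hold in any dimension, for uniformly convex Hamiltonians and under explicit nondegeneracy conditions. At distance $|\mu|$ from the tipping point, the nearest Skiba point is at distance of order $|\mu|^{\alpha}$ and the Arrhenius barrier is of order $|\mu|^{2\alpha}$. Here $\alpha=(\rho+\la)/(\rho+2\la)$, where $\rho$ is the discount rate and $\la$ the recovery rate. While the barrier is large compared with the noise, a trajectory exponentially shorter than the escape time cannot be distinguished from that of a problem which does not tip. When the slowest mode is real, the critical window has a one-dimensional normal form, which replaces the fold. We prove that the clear state of the shallow lake is lost in this way for an explicit range of parameters, including the usual calibration.
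\end{abstract}

\section{Introduction}

The phosphorus content of a managed shallow lake is commonly modelled \cite{CLB,MXZ,KLS} by
\begin{equation}\label{lake}
dx=\big(u-bx+r(x)\big)\,dt+\sigma x\,dB_t,\qquad r(x)=\frac{x^2}{1+x^2}.
\end{equation}
Here $u>0$ is the load permitted by the manager, $b$ is the natural rate of removal and $r$ is the release from the sediment. The manager weighs the profit from loading against the damage from pollution, and attains the value
\begin{equation}\label{lakeV}
V(x)=\sup_u\EE_x\int_0^\infty e^{-\rho t}\big(\ln u-cx^2\big)\,dt .
\end{equation}

For suitable parameters, the deterministic problem has a clear (oligotrophic) and a turbid (eutrophic) optimal steady state. They are separated by a Skiba point, where $V$ has a kink and the optimal policy jumps. Noise carries the lake from one state to the other. Koutsimpela and Loulakis \cite{KL24} proved that the mean transition time obeys the Arrhenius Law, although the potential depends on the noise through the policy. The depth of a well thus measures the resilience of a managed state. The next question is the one that made the lake a standard example in ecology: how does a well disappear when a parameter changes, and can this be foreseen?

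For a fixed load the answer is classical. The well disappears in a fold. At distance $|\mu|$ from the fold, the rate of recovery from perturbations is of order $|\mu|^{1/2}$ and the barrier is of order $|\mu|^{3/2}$ \cite{DK,BG}. The slow recovery raises the variance and the autocorrelation of the observed state, and early-warning signals are built on this effect \cite{CB,Sch}.

Optimal management opens another possibility. Wagener \cite{W03} related Skiba points to heteroclinic orbits of the Pontryagin system. Kiseleva and Wagener \cite{KW10,KW15} classified the bifurcations of deterministic problems with one state variable. In their \emph{indifference-attractor} bifurcation, a Skiba point runs into a steady state that is still hyperbolic. The small-noise theory stops short of this event. The formal expansions of Grass, Kiseleva and Wagener \cite{GKW} are matched across a given Skiba point, and the law of \cite{KL24} concerns wells of fixed depth. By \cite[Lemma 2.2]{KL24}, the optimal drift cannot vanish on either side of a Skiba point, so the kink has to disappear together with the well. Bifurcation diagrams for positive noise have been obtained numerically \cite{GKW,KL23}.

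In this paper, we give a quantitative theory of this kind of tipping, with noise $\sqrt{2\eps}\,dB_t$ and in any dimension. Let $\la>0$ be the recovery rate at the tipping point and let $\alpha=(\rho+\la)/(\rho+2\la)$. Under Assumptions \ref{A1}--\ref{A3} below, the orders of magnitude are as follows. The last two rows require the slowest mode to be real.
\begin{center}
\begin{tabular}{l|c|c}
 & fold & loss of optimality\\ \hline
recovery rate & $|\mu|^{1/2}$ & $1$\\
distance to the threshold & $|\mu|^{1/2}$ & $|\mu|^{\alpha}$\\
Arrhenius barrier & $|\mu|^{3/2}$ & $|\mu|^{2\alpha}$\\
width of the critical window & $\eps^{2/3}$ & $\eps^{1/(2\alpha)}$\\
limiting drift $g(y)$ & $g=m+y^2$ & $g''+gg'-\rho g=\la(\la+\rho)y$
\end{tabular}
\end{center}
The exponents vary continuously with the patience of the manager. The absence of a warning is proved in total variation, so it applies to every statistic of the trajectory. In the real case we also show that noise removes the attractor strictly \emph{before} the deterministic tipping point. For the lake we verify all the hypotheses on an explicit set of parameters, which contains the values $(b,\rho)=(0.65,0.03)$ used in \cite{KL23,KL24}. Finally, we show that a sufficiently patient manager never meets a fold, provided that the best stationary states are interior and nondegenerate. Throughout, the parameter $\mu$ is constant in time.

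Regime shifts without warning are known in other settings, such as systems with nonsmooth potentials \cite{HW} and collisions of an equilibrium with a prescribed switching surface \cite{dB}. Here the data are smooth and the switching surface is produced by the optimisation. In one dimension and without noise, the mechanism is that of \cite{W03,KW15}, and the exponent $\alpha$ can be read from the passage near a planar saddle. To our knowledge, the results in higher dimension and all the results with noise are new.

There are two difficulties. The cause of the tipping is a distant alternative, which the data near the steady state do not see. Moreover, the value function has to be resolved to order $\eps$, below the optimal global error $\eps|\log\eps|$ of the viscosity approximation \cite{CD,CG}. For the first, we compare the value function with the classical solutions generated by the stable \emph{and} the unstable manifold, and use passage estimates of Shilnikov type (see \cite{HS}). For the second, we prove a scale-invariant error bound. It combines semiconvexity, used as in \cite{FS,KL24}, with a local and deterministic version of the entropy argument of \cite{CD}.

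\section{The general setting and the main results}

\subsection{Loss of an optimal steady state}

Let $\Omega$ be an open subset of $\RR^d$ or a flat torus. The state follows $dX=(v+\eps k)\,dt+\sqrt{2\eps}\,dB_t$, where $v$ is the control and the constant vector $k$ allows for an It\^o correction. The running benefit is $-L(X,v,\mu)$ and the discount rate is $\rho>0$. The functions $L(x,\cdot,\mu)$ and $H(x,\cdot,\mu)$ are convex conjugates. The Hamilton--Jacobi--Bellman equation is
\begin{equation}\label{HJB}
\rho V=H(x,\nabla V,\mu)+\eps\Delta_kV,\qquad \Delta_k=\Delta+k\cdot\nabla ,
\end{equation}
and the optimally controlled system is
\begin{equation}\label{SDE}
dX=\big(f_{\eps,\mu}(X)+\eps k\big)dt+\sqrt{2\eps}\,dB_t,\qquad f_{\eps,\mu}=H_p(x,\nabla V_{\eps,\mu},\mu).
\end{equation}

\begin{asm}\label{A1}
The following hold for all small $\eps>0$ and $|\mu|$.
\begin{enumerate}
\item $H$ is $C^\infty$ in $(x,p,\mu)$, and $\theta I\le H_{pp}\le\theta^{-1}I$ for a constant $\theta>0$.
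\item $V_{\eps,\mu}$ is a classical solution of \eqref{HJB} in $\Omega$. Both $V_{\eps,\mu}$ and $\nabla V_{\eps,\mu}$ are bounded on compact sets, uniformly in $\eps$ and $\mu$.
\item A fixed compact set $\cK\subset\Omega$, equal to the closure of its interior, is positively invariant under the vector field $f_{\eps,\mu}$.
\end{enumerate}
\end{asm}

We will see that $V_{\eps,\mu}$ converges on $\cK$ to
\[
V_{0,\mu}(x)=\max\Big\{-\int_0^\infty e^{-\rho t}L(\xi,\dot\xi,\mu)\,dt:\ \xi(0)=x,\ \xi(t)\in\cK\Big\}.
\]
The maximisers are the \emph{optimal paths}. With their costates, they solve the Pontryagin system
\begin{equation}\label{PS}
\dot x=H_p,\qquad \dot p=\rho p-H_x .
\end{equation}
A \emph{Skiba point} is an interior point of $\cK$ where $V_{0,\mu}$ is not differentiable.

A \emph{steady state} is an equilibrium of \eqref{PS} over an interior point of $\cK$. It is \emph{optimal} if the constant path is optimal. It is \emph{regular} if its linearisation has $d$ eigenvalues with negative real part and the stable subspace is a graph over the state space. This is the usual saddle-point property.

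\begin{asm}\label{A2}
For $\mu=0$, the point $(\bar x,\bar p)$ is a regular optimal steady state.
\end{asm}

The equilibrium persists for small $|\mu|$, over a point $x_\mu$. Its local stable manifold is the graph of $\nabla\Phi_\mu$, where $\Phi_\mu$ solves \eqref{HJB} with $\eps=0$ and is smooth in $(x,\mu)$; see Section \ref{two}. Thus $\Phi_\mu$ is the value of converging to $x_\mu$, and $a_\mu=H_p(x,\nabla\Phi_\mu,\mu)$ is the corresponding drift. Let $A$ be the Jacobian matrix of $a_0$ at $\bar x$. The \emph{recovery rate} is $\la=-\max\operatorname{Re}\operatorname{spec}A>0$. We set
\[
P=H_{pp}(\bar x,\bar p,0),\quad \Lambda=\rho I-A^T,\quad \kappa=\rho+\la,\quad
\alpha=\frac{\rho+\la}{\rho+2\la},\quad \beta=\frac\rho\kappa=2-\frac1\alpha .
\]

An \emph{escape path} is a nonconstant solution $(\gamma,p_\gamma)$ of \eqref{PS} on $\RR$, for $\mu=0$, which tends to $(\bar x,\bar p)$ as $t\to-\infty$ and is such that $\gamma(t+\cdot)$ is optimal for every $t$. We call $\bar x$ \emph{safe} if there is no escape path. Only an escape path can destroy a regular optimal steady state:

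\begin{propos}\label{safe}
Under Assumptions \ref{A1} and \ref{A2}, if $\bar x$ is safe, then $V_{0,\mu}=\Phi_\mu$ in a fixed neighbourhood of $\bar x$ for all small $|\mu|$. In particular, $x_\mu$ remains optimal.
\end{propos}

\begin{asm}\label{A3}
\begin{enumerate}
\item There is exactly one escape path, up to a shift of time.
\item The eigenvalues of $A$ with real part $-\la$ are semisimple, and $\gamma$ leaves at the slowest rate: $\limsup_{t\to-\infty}e^{-\kappa t}|\gamma(t)-\bar x|>0$.
\item $\displaystyle M:=\int_{-\infty}^\infty e^{-\rho t}\big(H_\mu(\gamma,p_\gamma,0)-H_\mu(\bar x,\bar p,0)\big)\,dt>0$.
\end{enumerate}
\end{asm}

These are the customary nondegeneracy conditions for a connecting orbit. The sign of $M$ only fixes the orientation of $\mu$, and (ii) is automatic if $d=1$. Examples in every dimension are given in Section \ref{further}; we do not prove a genericity theorem.

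By Lemma \ref{passage}, there is a vector $\ell\ne0$, in the spectral subspace of $A^T$ for the eigenvalues in (ii), such that
\begin{equation}\label{ell}
p_\gamma(t)-\nabla\Phi_0(\gamma(t))=e^{\Lambda t}\ell+o(e^{\kappa t})\qquad(t\to-\infty).
\end{equation}
Put $q_s=e^{\Lambda s}\ell$ and
\[
\Gamma=\int_0^\infty e^{-\rho t}e^{At}Pe^{A^Tt}dt,\qquad \Sigma=2\int_0^\infty e^{At}e^{A^Tt}dt .
\]
For $\mu<0$, define
\begin{equation}\label{RE}
J_\mu(s)=\tfrac12q_s\cdot\Gamma q_s+M|\mu|e^{\rho s},\qquad
R(\mu)=\min_{s\in\RR}\frac{J_\mu(s)}{|q_s|},\qquad
E(\mu)=\min_{s\in\RR}\frac{J_\mu(s)^2}{2\,q_s\cdot\Sigma q_s}.
\end{equation}
Shifting $\gamma$ by a time $t$ replaces $(\ell,M)$ by $(e^{\Lambda t}\ell,e^{\rho t}M)$ and leaves $R$ and $E$ unchanged. From now on, $N$ is a sufficiently small fixed neighbourhood of $\bar x$.

\begin{thm}\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold and let $|\mu|$ be small.
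\begin{enumerate}
\item The steady state $x_\mu$ is optimal if and only if $\mu\le0$. For $\mu>0$, no optimal path stays in $N$.
\item As $\mu\uparrow0$, the distance from $x_\mu$ to the nearest Skiba point is $(1+o(1))R(\mu)$. Within that distance, $V_{0,\mu}=\Phi_\mu$.
\item The ratios $R(\mu)/|\mu|^\alpha$ and $E(\mu)/|\mu|^{2\alpha}$ lie between positive constants. If $A^T\ell=-\la\ell$, then
\begin{equation}\label{explicit}
R(\mu)=\frac{\ell\cdot P\ell}{2\la|\ell|}\Big(\frac{2\la M|\mu|}{\alpha\,\ell\cdot P\ell}\Big)^{\alpha},\qquad E(\mu)=\frac\la2R(\mu)^2 .
\end{equation}
If the eigenvalues with real part $-\la$ are $-\la\pm i\omega$, $\omega>0$, both ratios are periodic in $\log|\mu|$ with period $2\pi(\rho+2\la)/\omega$.
\end{enumerate}
\end{thm}

\subsection{The Arrhenius Law and the critical window}

Let $X$ solve \eqref{SDE} with $X_0=x_\mu$, and let $\tau$ be its exit time from $N$. A \emph{twin} is a second problem satisfying Assumptions \ref{A1} and \ref{A2}, with the same $\rho$ and $k$ and the same Hamiltonian for $x$ near $\bar x$, in which $\bar x$ is safe. By Proposition \ref{safe}, nothing happens to a twin near $\bar x$ when $\mu$ crosses zero. Twins always exist (Proposition \ref{twins}).

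\begin{thm}\label{T2}
Let Assumptions \ref{A1}--\ref{A3} hold. Fix a twin and $\eta\in(0,1)$. There is $c_\eta>0$ such that, whenever $-c_\eta<\mu<0$ and $\eps<c_\eta E(\mu)$, the following hold with $T=e^{(1-\eta)E(\mu)/\eps}$.
\begin{enumerate}
\item $\PP(\tau\le T)\le e^{-\eta E(\mu)/(4\eps)}$ and $\EE\tau\le \log(1/|\mu|)\,e^{(1+\eta)E(\mu)/\eps}$.
\item Start the optimally controlled twin at $x_\mu$, and stop both processes when they leave the neighbourhood in which the Hamiltonians agree. Their laws on $[0,T]$ are at total variation distance at most $e^{-\eta E(\mu)/(4\eps)}$.
\end{enumerate}
In particular, $\eps\log\EE\tau\sim E(\mu)$ as $\mu\uparrow0$ with $\eps\log\log(1/|\mu|)=o(|\mu|^{2\alpha})$.
\end{thm}

Thus no test based on such a record can tell whether the basin is collapsing or has a fixed size. The next theorem describes what happens when the barrier and the noise become comparable.

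\begin{thm}\label{T3}
Let Assumptions \ref{A1}--\ref{A3} hold and suppose that $A^T\ell=-\la\ell$. Put $n=\ell/|\ell|$, $P_n=n\cdot Pn$ and $\Theta=MP_n^{1-\beta}\big((\rho+2\la)/|\ell|\big)^\beta$.
\begin{enumerate}
\item For every $m\in\RR$ there is a unique solution $\phi_m$ on $\RR$ of
\begin{equation}\label{NF}
\phi''-\la y\phi'+\tfrac12(\phi')^2=\rho\phi
\end{equation}
with $\phi'=O(1+|y|)$ and $\phi=\frac{\rho+2\la}2y_+^2+m\,y_+^\beta+O(\log(2+|y|))$.
\item If $\eps\to0$ and $\Theta\mu\,\eps^{-1/(2\alpha)}\to m$, then
\begin{equation}\label{limdrift}
\eps^{-1/2}f_{\eps,\mu}(x_\mu+\sqrt\eps z)\to Az+\phi_m'(n\cdot z)\,\frac{Pn}{P_n}\qquad\text{in }C^1_{\rm loc}(\RR^d).
\end{equation}
On bounded time intervals, $n\cdot(X-x_\mu)/\sqrt\eps$ converges in law to the solution of
\[
dY=g_m(Y)\,dt+\sqrt2\,dB_t,\qquad Y_0=0,\qquad g_m(y)=\phi_m'(y)-\la y .
\]
If instead $\mu\to0$ and $\mu\,\eps^{-1/(2\alpha)}\to-\infty$, the limit in \eqref{limdrift} is $Az$.
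\item There is $m_*=m_*(\rho,\la)<0$ such that $g_m$ has two simple zeros for $m<m_*$, one double zero for $m=m_*$, and no zero for $m>m_*$. In the limit (ii), the zeros in $N$ of the drift of \eqref{SDE} eventually consist of one sink and one point with a single unstable direction if $m<m_*$. There are eventually none if $m>m_*$.
\end{enumerate}
\end{thm}

Differentiating \eqref{NF} gives the equation for $g$ stated in the introduction. In contrast with the fold, time is not rescaled. Before the window, the limiting fluctuations are those of an Ornstein--Uhlenbeck process with the fixed stable matrix $A$.

\subsection{The shallow lake}

For the lake we use the variable $\ln x$, so that $\eps=\sigma^2/2$ and $k=-1$. The steady states are the solutions of $\bar c(x)=c$, where
\[
\bar u(x)=bx-r(x),\qquad \bar c(x)=\frac{\rho+\bar u'(x)}{2x\,\bar u(x)} .
\]

\begin{thm}\label{T4}
Let $b>1/2$, $0<\rho\le0.1$ and $0.82\,b+\rho\le0.568$. For each $c>0$ there is at most one steady state $x_-(c)$ in $(0,1/2]$. There is $c_*>0$, in the interior of the interval on which $x_-$ is defined, with the following properties.
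\begin{enumerate}
\item The state $x_-(c)$ is optimal if and only if $c\ge c_*$. At $\bar x=x_-(c_*)$ the recovery rate $\la$ is positive, and $\la(\la+\rho)=-2\bar x\,\bar u(\bar x)^2\,\bar c'(\bar x)$.
\item Theorems \ref{T1}--\ref{T3} apply with $\mu=c_*-c$. In particular, as $c\downarrow c_*$, the distance from $x_-(c)$ to the nearest Skiba point and the barrier $E$ are asymptotic to positive multiples of $(c-c_*)^\alpha$ and $(c-c_*)^{2\alpha}$.
\item There is $t_*>0$ such that, for $c=c_*+t\sigma^{1/\alpha}$ with $t$ fixed and $\sigma$ small, the invariant density of $\ln x$ has exactly one mode in a fixed neighbourhood of $\ln\bar x$ if $t>t_*$, and none if $t<t_*$.
\end{enumerate}
\end{thm}

Since $1/\alpha<2$, the shift in (iii) is larger than any effect of order $\sigma^2$.

Section \ref{frame} contains the viscosity estimates and the local description of the Pontryagin system. The deterministic results are proved in Section \ref{det}. The stochastic results and the application to the lake are proved in Section \ref{sto}. Section \ref{further} treats patient managers, twins and examples.

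\section{Framework}\label{frame}

Constants $C$ do not depend on $\eps$ or $\mu$, and we often omit the index $\mu$. The generator of \eqref{SDE} is $\cL=f_{\eps}\cdot\nabla+\eps\Delta_k$.

\subsection{The deterministic limit}

\begin{lemma}\label{basic}
Let Assumption \ref{A1} hold and let $S_t$ be the flow of $f_\eps$.
\begin{enumerate}
\item $\nabla^2V_\eps\ge-CI$ on compact subsets of $\Omega$.
\item $V_\eps\ge V_0-C\eps$ on $\cK$, and for every ball $O\subset\cK$,
\begin{equation}\label{volume}
\frac1{|O|}\int_O(V_\eps-V_0)\le C\eps+\frac{\eps\rho}\theta\int_0^\infty e^{-\rho t}\log\frac{|S_tO|}{|O|}\,dt .
\end{equation}
\item $V_\eps\to V_0$ uniformly on $\cK$, and $V_0$ is Lipschitz in $(x,\mu)$. Optimal paths solve \eqref{PS} with uniformly bounded costates, and $\rho V_0=H$ along them. Limits of optimal paths are optimal. At interior points of $\cK$, the costate $p(t)$ is a subgradient of $V_0$, and it is the gradient if $t>0$.
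\end{enumerate}
\end{lemma}

\begin{proof}
(i) This is the argument of \cite{FS,KL24}. Let $\psi$ be the second derivative of $V_\eps$ in a unit direction. Differentiating \eqref{HJB} twice gives $\rho\psi-\cL\psi\ge\frac\theta2\psi^2-C$. If $\chi$ is a cutoff function, then $\chi^2\cL\psi\ge-C|\psi|$ at a negative minimum of $\chi^2\psi$. Hence $\chi^2\psi^2\le C(1+|\psi|)$ at that point, and $\chi^2\psi\ge-C$ everywhere.

(ii) By (i), $\rho V_\eps\ge H(x,\nabla V_\eps)-C\eps$. Hence every absolutely continuous path in a compact subset of $\Omega$ satisfies
\begin{equation}\label{dom}
V_\eps(\xi(0))\ge e^{-\rho T}V_\eps(\xi(T))-\int_0^Te^{-\rho t}L(\xi,\dot\xi)\,dt-C\eps .
\end{equation}
This gives the lower bound. Next, $\frac d{dt}e^{-\rho t}V_\eps(S_tx)=e^{-\rho t}(L-\eps\Delta_kV_\eps)$, and $S_tx$ stays in $\cK$. Therefore
\[
V_\eps(x)\le V_0(x)+\eps\int_0^\infty e^{-\rho t}\Delta_kV_\eps(S_tx)\,dt .
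\]
By (i) and $H_{pp}\ge\theta I$, we have $\Delta_kV_\eps\le\theta^{-1}\operatorname{div}f_\eps+C$. Also $\operatorname{div}f_\eps(S_tx)=\frac d{dt}\log\det\nabla S_t(x)$. Integrate by parts in $t$, average over $O$ and apply Jensen's inequality to obtain \eqref{volume}.

(iii) The direct method shows that optimal paths exist and that $V_0$ is upper semicontinuous. Let $V$ be a locally uniform limit of a sequence $V_\eps$. By (ii), $V\ge V_0$ on $\cK$. Since $|S_tO|\le|\cK|$, equality holds almost everywhere in the interior, and then everywhere by semicontinuity.

Thus $V$ satisfies \eqref{dom} without the error term, with equality on optimal paths. These paths therefore minimise the action with fixed endpoints in the open set $\Omega$. As $V$ is Lipschitz, they satisfy $L\le C(1+|\dot\xi|)$ and have bounded speed. So they solve the Euler--Lagrange equation, which is \eqref{PS}, and $V_0$ is Lipschitz in $\mu$. Continuity of $V_0$ shows that limits of optimal paths are optimal. Integrating $\frac d{dt}(e^{-\rho t}H)=\rho e^{-\rho t}L$ gives $\rho V_0=H$. Finally, varying the initial point in \eqref{dom} shows that $p(t)$ is a subgradient of $V$. Varying the final point shows that it is a supergradient when $t>0$ (cf.\ \cite[Chapter 6]{CS}).
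\end{proof}

\subsection{Two classical solutions}\label{two}

Let Assumption \ref{A2} hold as well. The flow of \eqref{PS} multiplies $dp\wedge dx$ by $e^{\rho t}$. Hence the spectrum at an equilibrium is symmetric about $\rho/2$, and the stable manifold is Lagrangian. If it is the graph of $p(x)$, then invariance shows that $\Phi_\mu=H(x,p(x),\mu)/\rho$ has gradient $p(x)$.

We use the variables $z=x-x_\mu$ and $q=p-\nabla\Phi_\mu(x)$, and the functions
\[
W_\eps=V_{\eps,\mu}-\Phi_\mu,\qquad K(z,q)=H(x,\nabla\Phi_\mu+q,\mu)-\rho\Phi_\mu .
\]
Since $K(z,0)=0$ and $K_q(z,0)=a_\mu=O(|z|)$,
\begin{equation}\label{Kb}
\tfrac\theta4|q|^2-C|z|^2\le K(z,q)\le C|q|(|z|+|q|).
\end{equation}
Along optimal paths, $\rho W_0=K(z,q)$. The system \eqref{PS} becomes $\dot z=K_q$, $\dot q=\rho q-K_z$. For $\mu=0$ its linearisation is
\begin{equation}\label{lin}
\dot z=Az+Pq,\qquad \dot q=\Lambda q .
\end{equation}
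The matrix $\Gamma$ is positive definite and satisfies
\begin{equation}\label{Lyap}
\rho\Gamma-A\Gamma-\Gamma A^T=P .
\end{equation}
It follows that the unstable subspace is $z=\Gamma q$. All unstable rates exceed $\rho$, so the unstable manifold is also Lagrangian. It is therefore the graph of $\nabla\Psi_\mu$, for a second smooth solution of $\rho\Psi=H(x,\nabla\Psi,\mu)$, and
\begin{equation}\label{U}
U:=\Psi_\mu-\Phi_\mu=\tfrac12z\cdot\Gamma^{-1}z+O(|z|^3+|\mu||z|^2).
\end{equation}
The field $a^+_\mu=H_p(x,\nabla\Psi_\mu,\mu)$ has a source at $x_\mu$, with matrix $A^+=A+P\Gamma^{-1}$ for $\mu=0$.

In the proofs, $N$ is a small closed ellipsoid centred at $\bar x$. We choose it so that $a_\mu^+$ points strictly outward on $\partial N$, and its backward orbits in $N$ tend to $x_\mu$ faster than $e^{-\rho|t|}$. The conclusions for any smaller fixed neighbourhood follow from the same proofs.

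For $\Upsilon\in\{\Phi_\mu,\Psi_\mu\}$ let $L^\Upsilon(x,v)=L(x,v)-v\cdot\nabla\Upsilon+H(x,\nabla\Upsilon)$. This is nonnegative and vanishes exactly when $v=H_p(x,\nabla\Upsilon)$. For paths near $\bar x$, dynamic programming gives
\begin{equation}\label{DP}
(V_0-\Upsilon)(\xi(0))\ge e^{-\rho T}(V_0-\Upsilon)(\xi(T))-\int_0^Te^{-\rho t}L^\Upsilon(\xi,\dot\xi)\,dt,
\end{equation}
with equality on optimal paths. Following the flow of $a_\mu$ shows that $W_0\ge0$ on the doubled ellipsoid $2N$. The state $x_\mu$ is optimal exactly when $W_0(x_\mu)=0$.

\subsection{Viscosity approximation near the steady state}

\begin{propos}\label{visc}
Let Assumptions \ref{A1} and \ref{A2} hold and put $h^2=\eps+W_0(x_\mu)$. Then, in $N$,
\[
|\nabla W_\eps|\le C(|z|+h),\qquad -C\eps\le W_\eps-W_0\le C\eps\log\Big(2+\frac{|z|^2+h^2}\eps\Big).
\]
\end{propos}

\begin{proof}
The lower bound is in Lemma \ref{basic}(ii). Choose $C_0$ so that $W_\eps+C_0\eps\ge W_0+\eps$, and put $h_1^2=W_\eps(x_\mu)+C_0\eps$. By Lemma \ref{basic}, $K(z,\nabla W_\eps)\le\rho W_\eps+C\eps$, and $K(z,\nabla W_0)=\rho W_0$ almost everywhere. Hence \eqref{Kb} gives, on $2N$,
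\[
|\nabla W_\eps|+|\nabla W_0|\le C\big(|z|^2+W_\eps+C_0\eps\big)^{1/2}.
\]
In particular, the square root is uniformly Lipschitz, so it is at most $C(|z|+h_1)$. It follows that $|f_\eps|\le C(|z|+h_1)$ on $2N$. The same bound holds on the rest of $\cK$, because $f_\eps$ is bounded.

Fix $x=x_\mu+z\in N$ and put $s=|z|+h_1\ge\sqrt\eps$. Let $O$ be the ball of radius $\eps/s$ about $x$. The oscillation of $W_\eps-W_0$ on $O$ is at most $C\eps$. By Gronwall's inequality, $S_tO$ lies within $Cse^{Ct}$ of $x_\mu$. Therefore \eqref{volume} yields
\[
W_\eps(x)-W_0(x)\le C\eps\log(2+s^2/\eps).
\]
At $z=0$ this gives $h_1^2\le W_0(x_\mu)+C\eps\log(2+h_1^2/\eps)$. Hence $h_1\le Ch$, and both estimates follow.
\end{proof}

\section{The deterministic problem}\label{det}

\subsection{Proof of Proposition \ref{safe}}

Call a piece of an orbit of \eqref{PS} \emph{local} if it stays over $N$ and either belongs to an optimal path or lies on the graph of $\nabla\Psi_\mu$. The function $W_0$ is continuous in $(x,\mu)$ and vanishes at $(\bar x,0)$. By \eqref{Kb}, $|q|$ is therefore as small as we wish on local orbits, if $N$ and $|\mu|$ are small. Since $K(z,0)=0$, such orbits satisfy
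\[
\dot q=(\Lambda+\Xi)q,\qquad \dot z=(A+\Xi_1)z+O(|q|),\qquad |\Xi|+|\Xi_1|\le C(|\mu|+|z|+|q|),
\]
where $\Xi$ depends continuously on $(z,q,\mu)$. Consequently, for $t'\le t$,
\begin{equation}\label{crude}
|q(t')|\le Ce^{-(\rho+\la/2)(t-t')}|q(t)|,\qquad |z(t)|\le Ce^{-\la(t-t')/2}|z(t')|+C|q(t)| .
\end{equation}
We draw two conclusions.

(a) An optimal path that stays in $N$ for ever has $q\equiv0$. It converges to $x_\mu$, and $W_0=0$ along it.

(b) Let $\mu_j\to0$, and take optimal paths whose initial points tend to $\bar x$ and which first reach $\partial N$ at times $T_j$. Their initial data $(z,q)$ tend to $0$ by \eqref{Kb}, so $T_j\to\infty$. Shift time so that the paths start at $-T_j$. A subsequence then converges locally uniformly on $\RR$, together with the costates. By \eqref{crude} and Lemma \ref{basic}(iii), the limit is an escape path. It lies in $N$ for $t\le0$ and on $\partial N$ at $t=0$.

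Suppose now that $W_{0}(x_j)>0$ for parameters $\mu_j\to0$ and points $x_j\to\bar x$. By (a), the optimal paths from $x_j$ reach $\partial N$. By (b), $\bar x$ is not safe. \qed

\subsection{Two lemmas on escape paths}

Put $D_\mu=\Psi_\mu-V_{0,\mu}=U-W_0$ and $D_*(\mu)=\min_{\partial N}D_\mu$. For $\Upsilon=\Psi_\mu$, relation \eqref{DP} reads
\begin{equation}\label{DPD}
D_\mu(\xi(0))\le e^{-\rho T}D_\mu(\xi(T))+\int_0^Te^{-\rho t}L^\Psi(\xi,\dot\xi)\,dt,
\end{equation}
with equality on optimal paths.

\begin{lemma}\label{gap}
The state $x_\mu$ is optimal if and only if $D_*(\mu)\ge0$, and then $D_\mu\ge0$ in $N$. The zeros of $D_0$ on $\partial N$ are the points where escape paths first meet $\partial N$. Under Assumption \ref{A3}, choose the origin of time so that $\gamma$ first meets $\partial N$ at $t=0$. Then
\begin{equation}\label{Mel}
D_*(\mu)=-M\mu+o(\mu),\qquad D_\mu(\gamma(0))=-M\mu+o(\mu).
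\end{equation}
\end{lemma}

\begin{proof}
If $D_*(\mu)\ge0$, follow an optimal path from $x_\mu$ until it reaches $\partial N$, or for ever. Equality in \eqref{DPD} gives $D_\mu(x_\mu)\ge0$, that is, $W_0(x_\mu)=0$.

Conversely, suppose that $D_\mu(x_\mu)=0$. Let $\zeta$ be the orbit of $a_\mu^+$ with $\zeta(0)=x\in N$. By \eqref{DPD}, $D_\mu(x)\ge e^{\rho T}D_\mu(\zeta(-T))$. The right side tends to zero, because $D_\mu$ is Lipschitz. So $D_\mu(x)\ge0$. Moreover, $D_\mu(x)=0$ exactly when equality holds for every $T$. This means that $\zeta$, followed by any optimal path from $x$, is optimal. Since escape paths start on the unstable manifold, the statement about zeros follows.

Under Assumption \ref{A3}, $\gamma(0)$ is thus the only zero of $D_0$ on $\partial N$, and the optimal path from it is unique. Let $x^\mu$ minimise $D_\mu$ on $\partial N$. As $\mu\to0$, we have $x^\mu\to\gamma(0)$, and the optimal paths from $x^\mu$ converge to $\gamma$. Use these paths as competitors for the parameter $0$, and use $\gamma$ as a competitor for the parameter $\mu$. Since $L_\mu=-H_\mu$, we get
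\[
V_{0,\mu}(x^\mu)-V_{0,0}(x^\mu)\le\mu I+o(\mu),\qquad V_{0,\mu}(\gamma(0))-V_{0,0}(\gamma(0))\ge\mu I+o(\mu),
\]
where $I=\int_0^\infty e^{-\rho t}H_\mu(\gamma,p_\gamma,0)\,dt$. The derivative $\psi=\partial_\mu\Psi_\mu|_{\mu=0}$ solves $\rho\psi=a_0^+\cdot\nabla\psi+H_\mu$. Writing $\bar H_\mu=H_\mu(\bar x,\bar p,0)=\rho\psi(\bar x)$ and integrating along $\gamma$, we find
\[
\psi(\gamma(0))=\frac{\bar H_\mu}\rho-\int_{-\infty}^0e^{-\rho t}(H_\mu-\bar H_\mu)\,dt=I-M .
\]
As $D_0(x^\mu)\ge0$, it follows that $-M\mu+o(\mu)\le D_*(\mu)\le D_\mu(\gamma(0))\le-M\mu+o(\mu)$.
\end{proof}

From here until the end of Section \ref{window}, Assumption \ref{A3} holds and time is normalised as in Lemma \ref{gap}. We write $(z_\gamma,q_\gamma)$ for the coordinates of the escape path.

\begin{lemma}\label{passage}
The expansion \eqref{ell} holds with $\ell\ne0$. Moreover, let $T_j\to\infty$ and $\mu_jT_j\to0$. Let $(z_j,q_j)$ be local orbits on $[-T_j,0]$ for the parameters $\mu_j$, with $z_j(-T_j)\to0$ and $(z_j,q_j)(0)\to(z_\gamma,q_\gamma)(0)$. Then
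\[
q_j(-T_j)=e^{-\Lambda T_j}\ell+o(e^{-\kappa T_j}).
\]
\end{lemma}

\begin{proof}
By \eqref{crude}, for $0\le S\le T_j$,
\begin{equation}\label{tail}
\int_{-T_j}^{-S}|\Xi_j|\,dt\le C\big(|\mu_j|T_j+|z_j(-T_j)|+e^{-\rho S}\big).
\end{equation}
Likewise, $\int_{-\infty}^{-S}|\Xi_\gamma|\,dt\le Ce^{-\rho S}$. Semisimplicity gives $\|e^{-\Lambda t}\|\le Ce^{-\kappa t}$ for $t\ge0$. Hence the formula
\begin{equation}\label{voc}
q(-T)=e^{-\Lambda T}q(0)-\int_{-T}^0e^{-\Lambda(T+t)}\,\Xi q\,dt
\end{equation}
and Gronwall's inequality give $|q_j(t)|+|q_\gamma(t)|\le Ce^{\kappa t}$.

Let $\Pi$ be the spectral projection of $\Lambda$ for the eigenvalues with real part $\kappa$. Dominated convergence in \eqref{voc} proves \eqref{ell} with
\[
\ell=\Pi q_\gamma(0)-\int_{-\infty}^0e^{-\Lambda t}\,\Pi\,\Xi_\gamma q_\gamma\,dt .
\]
Since $|q_\gamma|=|\nabla U(\gamma)|$ is comparable with $|\gamma-\bar x|$, Assumption \ref{A3}(ii) says that $\ell\ne0$. If $d=1$, then $\ell=q_\gamma(0)\exp(-\int_{-\infty}^0\Xi_\gamma)$, so this condition is automatic.

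Subtracting the formulas \eqref{voc} for $q_j$ and $q_\gamma$ gives
\[
e^{\kappa T_j}|q_j-q_\gamma|(-T_j)\le C|q_j-q_\gamma|(0)+C\int_{-T_j}^0e^{-\kappa t}|\Xi_jq_j-\Xi_\gamma q_\gamma|\,dt .
\]
The integral over $[-S,0]$ tends to zero by continuous dependence. The rest is at most $o(1)+Ce^{-\rho S}$ by \eqref{tail}. Let $j\to\infty$ and then $S\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

We magnify the value function at a scale $\delta_j\to0$. Put $t_j=\kappa^{-1}\log(1/\delta_j)$, and suppose that
\begin{equation}\label{scal}
M\mu_j\,\delta_j^{-1/\alpha}\to\hat m\in\RR,\qquad \delta_j^{-1}e^{-\Lambda t_j}\ell\to\hat\ell .
\end{equation}
The second condition always holds along a subsequence. The norm of $\hat q_s=e^{\Lambda s}\hat\ell$ is comparable with $e^{\kappa s}$. Define
\begin{equation}\label{w0}
G_s(z)=\hat q_s\cdot z-\tfrac12\hat q_s\cdot\Gamma\hat q_s+\hat me^{\rho s},\qquad w^0=\sup_{s\in\RR}G_s\ge0 .
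\end{equation}
If $\hat m<0$, then $\cC=\{w^0=0\}$ is closed and convex. It is a neighbourhood of the origin, because $\rho<\kappa$.

\begin{propos}\label{blow}
Under \eqref{scal}, $\delta_j^{-2}W_0(x_{\mu_j}+\delta_jz)\to w^0(z)$ locally uniformly. If $\hat m<0$, the following also hold for large $j$. For $z$ in a given bounded set, every optimal path from $x_{\mu_j}+\delta_jz$ that reaches $\partial N$ does so before time $t_j+C$. For $z$ in a given compact subset of the interior of $\cC$, no such path exists.
\end{propos}

\begin{proof}
Take points $x_j$ with $(x_j-x_{\mu_j})/\delta_j\to z$. We pass to subsequences freely. Note that $\mu_jt_j\to0$ and $e^{-\rho t_j}=\delta_j^\beta$. So \eqref{Mel} gives
\begin{equation}\label{bdry}
\delta_j^{-2}e^{-\rho t_j}D_*(\mu_j)\to-\hat m,\qquad \delta_j^{-2}e^{-\rho t_j}D_{\mu_j}(\gamma(0))\to-\hat m .
\end{equation}
Along a path $x_{\mu_j}+\delta_j\xi(t)$, with $\xi$ and $\dot\xi$ bounded,
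\[
\delta_j^{-2}L^\Psi=\tfrac12(\dot\xi-A^+\xi)\cdot P^{-1}(\dot\xi-A^+\xi)+o(1).
\]
The solution of \eqref{lin} with initial data $(z,\hat q_s)$ has state $\xi(t)=\Gamma\hat q_{s+t}+e^{At}y$, where $y=z-\Gamma\hat q_s$. For this path $\dot\xi-A^+\xi=-P\Gamma^{-1}e^{At}y$. By \eqref{Lyap}, its limiting cost is
\begin{equation}\label{cost}
\frac12\int_0^\infty e^{-\rho t}\,e^{At}y\cdot\Gamma^{-1}P\Gamma^{-1}e^{At}y\,dt=\tfrac12y\cdot\Gamma^{-1}y .
\end{equation}
Finally, we have the identity
\begin{equation}\label{ident}
\tfrac12z\cdot\Gamma^{-1}z-\big(\tfrac12y\cdot\Gamma^{-1}y-\hat me^{\rho s}\big)=G_s(z).
\end{equation}

\emph{Lower bound.} Fix $s$, and let $\zeta_j$ be the orbit of $a^+_{\mu_j}$ with $\zeta_j(0)=\gamma(0)$. By Lemma \ref{passage} and \eqref{U}, $(\zeta_j(s-t_j)-x_{\mu_j})/\delta_j\to\Gamma\hat q_s$. Let $\chi$ be a cutoff function equal to $1$ near $0$, and consider
\[
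t\mapsto\zeta_j(s-t_j+t)+\delta_j\chi(t/S)e^{At}y_j,\qquad 0\le t\le t_j-s .
\]
Here $y_j\to y$ is chosen so that the path starts at $x_j$. For large $j$ it ends at $\gamma(0)$. Insert it in \eqref{DPD}, and let $j\to\infty$ and then $S\to\infty$. By \eqref{bdry} and \eqref{cost},
\[
\limsup\delta_j^{-2}D_{\mu_j}(x_j)\le\tfrac12y\cdot\Gamma^{-1}y-\hat me^{\rho s}.
\]
Since $W_0=U-D_\mu$, \eqref{ident} gives $\liminf\delta_j^{-2}W_0(x_j)\ge G_s(z)$.

\emph{Upper bound.} Take an optimal path from $x_j$. If it never reaches $\partial N$, then $W_0(x_j)=0$. Otherwise, write its hitting time as $t_j-s_j$, and shift time so that the hit occurs at $0$. By conclusion (b), the shifted orbits $(z_j,q_j)$ converge to the escape path. There are three cases.

\emph{Case 1: $s_j\to+\infty$.} By Lemma \ref{passage}, the initial value of $q_j$ has norm at least $C^{-1}\delta_je^{\kappa s_j}$. On the other hand, equality in \eqref{DPD} and \eqref{bdry} give $W_0(x_j)\le C\delta_j^2(1+e^{\rho s_j})$. As $2\kappa>\rho$, this contradicts \eqref{Kb}.

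\emph{Case 2: $s_j\to s\in\RR$.} By Lemma \ref{passage}, the initial data divided by $\delta_j$ converge to $(z,\hat q_s)$. So the rescaled orbit converges to the solution of \eqref{lin} on bounded intervals after its start. Equality in \eqref{DPD}, together with $L^\Psi\ge0$ and \eqref{bdry}--\eqref{ident}, gives
\begin{equation}\label{case2}
0\le\limsup\delta_j^{-2}W_0(x_j)\le G_s(z).
\end{equation}

\emph{Case 3: $s_j\to-\infty$.} For fixed $s$, apply Lemma \ref{passage} on $[s-t_j,0]$, and then use \eqref{crude}. This gives
\begin{equation}\label{mid}
|q_j(s-t_j)|+|z_j(s-t_j)|\le C\delta_j\big(e^{\kappa s}+o(1)\big),
\end{equation}
with $C$ independent of $s$. By \eqref{crude}, the initial value of $q_j$ is $o(\delta_j)$. Hence $W_0(x_j)=o(\delta_j^2)$ by \eqref{Kb}. This completes the proof of convergence.

Now let $\hat m<0$. In Case 3, evaluate $D_{\mu_j}$ on the path at time $s-t_j$. Equality in \eqref{DPD} bounds it from below, while $D_\mu\le U$ and \eqref{mid} bound it from above. In the limit, $|\hat m|e^{\rho s}\le Ce^{2\kappa s}$, which is false for very negative $s$. So only Case 2 occurs, and this bounds the hitting times. If $z$ is in the interior of $\cC$, then $G_s(z)<0$ for all $s$, and \eqref{case2} excludes Case 2 as well.
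\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Part (i) follows from Lemma \ref{gap} and conclusion (a).

For $\mu<0$, take $\delta=(M|\mu|)^\alpha$ and $t=\kappa^{-1}\log(1/\delta)$, so that $\hat m=-1$. Replacing $s$ by $s-t$ in \eqref{RE} shows that $R/\delta$ and $E/\delta^2$ are continuous positive functions of the vector $e^{(A^T+\la)t}\ell$. This vector stays in a compact set that does not contain $0$. In the case of a complex pair it has period $2\pi/\omega$ in $t=-\log(M|\mu|)/(\rho+2\la)$. In the real case,
\[
q_s=e^{\kappa s}\ell,\qquad \ell\cdot\Gamma\ell=\frac{\ell\cdot P\ell}{\rho+2\la},\qquad \ell\cdot\Sigma\ell=\frac{|\ell|^2}\la,
\]
and minimising over $s$ gives \eqref{explicit}. This proves (iii). The complement of $\cC$ is the union of the half-spaces $\{G_s>0\}$. So, along a sequence satisfying \eqref{scal},
\begin{equation}\label{hatE}
\frac{R(\mu_j)}{\delta_j}\to\operatorname{dist}(0,\partial\cC),\qquad
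\frac{E(\mu_j)}{\delta_j^2}\to\hat E:=\min_{\partial\cC}Q,\qquad Q(z):=\tfrac12z\cdot\Sigma^{-1}z .
\end{equation}

For (ii), let $x^*$ be a point of the closure of $\{W_0>0\}$ nearest to $x_\mu$. By Proposition \ref{blow} and \eqref{hatE}, $|x^*-x_\mu|\sim R(\mu)$. At smaller distances $V_{0,\mu}=\Phi_\mu$, which is smooth. The point $x^*$ minimises $W_0$, so $0$ is a subgradient there. The optimal paths from nearby points with $W_0>0$ reach $\partial N$ before time $t+C$. A limit of them is an optimal path from $x^*$ that reaches $\partial N$. By \eqref{crude} it has $q\ne0$, which provides a second subgradient. Hence $x^*$ is a Skiba point.
\end{proof}

\section{The stochastic problem}\label{sto}

The bound $\nabla^2W_\eps\ge-CI$ is preserved by the magnification $\delta^{-2}W_\eps(x_\mu+\delta z)$. Hence, if these functions converge locally uniformly, their gradients converge locally uniformly on every open set where the limit is $C^1$ \cite[Theorem 25.7]{Ro}.

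\subsection{Proof of Theorem \ref{T2}}

It suffices to prove the estimates eventually along a sequence with $\mu\uparrow0$ and $\nu:=\eps/\delta^2\to0$, where $\delta=(M|\mu|)^\alpha$ and \eqref{scal} holds. We omit the index. By \eqref{hatE}, $E(\mu)/\eps=(\hat E+o(1))/\nu$.

The process $Z=(X-x_\mu)/\delta$ has generator $\hat\cL=\hat f\cdot\nabla+\nu\Delta$, where $\hat f(z)=(f_\eps(x_\mu+\delta z)+\eps k)/\delta$. Let $w(z)=\delta^{-2}W_\eps(x_\mu+\delta z)$. By Propositions \ref{visc} and \ref{blow}, $w\to w^0$ locally uniformly. Therefore $\nabla w\to0$ and $\hat f\to Az$ locally uniformly in the interior of $\cC$. On the whole rescaled domain $(N-x_\mu)/\delta$,
\begin{equation}\label{growth}
-C\nu\le w\le C(1+|z|^2),\qquad |\nabla w|+|\hat f|\le C(1+|z|).
\end{equation}
Since $A\Sigma+\Sigma A^T=-2I$, we also have $Az\cdot\nabla Q=-|\nabla Q|^2$.

\medskip\noindent\emph{Step 1: the process does not escape early.} Put $a=1-\eta/8$ and $F=e^{aQ/\nu}$. The ellipsoid $\cE=\{Q\le a\hat E\}$ lies in the interior of $\cC$. On $\cE$,
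\begin{equation}\label{F}
\hat\cL F+F=\frac a\nu\big(-(1-a)|\nabla Q|^2+o(1)\big)F\le e^{o(1)/\nu},
\end{equation}
because the bracket can be positive only where $|z|=o(1)$. This estimate holds for any drift that converges uniformly to $Az$ on $\cE$. Let $\tau'$ be the exit time from $\cE$ and put $T'=T\wedge\tau'$. Dynkin's formula gives
\begin{equation}\label{Dyn}
\EE F(Z_{T'})+\EE\int_0^{T'}F(Z_t)\,dt\le Te^{o(1)/\nu}.
\end{equation}
On $\partial\cE$ we have $F=e^{a^2\hat E/\nu}$, and $a^2\ge1-\eta/4$. Hence
\begin{equation}\label{early}
\PP(\tau'\le T)\le e^{-(3\eta\hat E/4+o(1))/\nu}.
\end{equation}
This proves the first estimate in (i).

\medskip\noindent\emph{Step 2: comparison with the twin.} Let $\tilde w$ be the function $w$ of the twin. By Propositions \ref{safe} and \ref{visc}, $\tilde w\to0$ locally uniformly, and so does its gradient. The difference $Y=w-\tilde w$ satisfies $|Y|\le1$ on $\cE$. Subtracting the two equations gives $\rho Y=\bar f\cdot\nabla Y+\nu\Delta Y$, with $\bar f\to Az$ uniformly on $\cE$. By \eqref{F}, a function of the form $e^{-a^2\hat E/\nu}(F+e^{o(1)/\nu})$ is a supersolution, and it exceeds $1$ on $\partial\cE$. Therefore
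\begin{equation}\label{Y}
|Y|\le e^{-(a^2\hat E+o(1))/\nu}F\quad\text{on }\cE .
\end{equation}
Uniform convexity of $H$ gives $\hat\cL Y\ge\rho Y+\frac\theta2|\nabla Y|^2$. By Dynkin's formula, \eqref{Dyn} and \eqref{Y},
\[
\frac\theta2\,\EE\int_0^{T'}|\nabla Y|^2dt\le|Y(0)|+\EE|Y(Z_{T'})|+\rho\,\EE\int_0^{T'}|Y|\,dt\le e^{-(3\eta\hat E/4+o(1))/\nu}.
\]
The two rescaled drifts differ by at most $\theta^{-1}|\nabla Y|$. By Girsanov's theorem, the relative entropy of the two laws stopped at $T'$ is at most $(4\nu\theta^2)^{-1}\EE\int_0^{T'}|\nabla Y|^2dt$. Pinsker's inequality bounds their total variation distance by $e^{-(3\eta\hat E/8+o(1))/\nu}$. Removing the stopping at $\tau'$ adds at most the probability in \eqref{early}. This proves (ii).

\medskip\noindent\emph{Step 3: return to the centre.} Since $q\cdot K_q-K\ge\frac\theta2|q|^2$, equation \eqref{HJB} gives, on the whole rescaled domain,
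\begin{equation}\label{Lw}
\hat\cL w\ge\rho w+\tfrac\theta2|\nabla w|^2-C\nu .
\end{equation}
As $N$ is small, we also have $\hat\cL Q\le-C^{-1}|z|^2+C|\nabla w|^2+C\nu$. For a large constant $C_1$, the function $\psi=C_1w-Q$ therefore satisfies $\hat\cL\psi\ge C^{-1}|z|^2-C\nu$. By \eqref{growth},
\[
\hat\cL\operatorname{arsinh}\psi\ge\frac{C^{-1}|z|^2-C\nu(1+|z|^2)}{\sqrt{1+\psi^2}},\qquad |\psi|\le C(1+|z|^2).
\]
Fix a small $\iota>0$ and let $O=\{|z|\le\iota\}$. Outside $O$, $\hat\cL\operatorname{arsinh}\psi$ is eventually bounded below by a positive constant. Moreover, $|\operatorname{arsinh}\psi|\le C\log(1/\delta)$. So, from any starting point, the mean time to reach $O$ or leave the domain is at most $C_\iota\log(1/\delta)$.

\medskip\noindent\emph{Step 4: crossing the threshold.} Let $z_*$ minimise $Q$ on $\partial\cC$. From a point of $O$ we build a path $\xi$ in three pieces, with total duration $T_0$ independent of that point.

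The middle piece solves $\dot\xi=A\xi+2\nabla Q(\xi)$, starts in $O$ and ends at $(1-\iota)z_*$. Along it, $\frac d{dt}Q=|\nabla Q|^2=\frac14|\dot\xi-A\xi|^2$. So it exists, lies in the interior of $\cC$, and has action at most $\hat E$. The first piece is a segment in $O$, run in unit time, leading to the start of the middle piece. The last piece runs at unit speed from $(1-\iota)z_*$ to $(1+\iota)z_*\notin\cC$. On it we use only that $\hat f$ is bounded.

For every path $Z$ in a sufficiently thin fixed tube around $\xi$, we eventually have
\[
\frac14\int_0^{T_0}|\dot\xi-\hat f(Z)|^2dt\le\hat E+C\iota .
\]
We now use the standard change of measure \cite{FW} that makes $Z=\xi+\sqrt{2\nu}B$. Under the new measure the tube has probability tending to one, and the stochastic integral in the logarithm of the density is of order $\nu^{-1/2}$. Hence the tube has original probability at least $e^{-(\hat E+C\iota+o(1))/\nu}$.

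At the end of the tube, $w\ge2\iota'$ for a fixed $\iota'>0$, while $w<\iota'$ on $O$. By \eqref{Lw}, $e^{-\theta w(Z)/(2\nu)}$ is a supermartingale as long as $w\ge\iota'$. So the probability of returning to $O$ before leaving the domain is at most $e^{-\theta\iota'/(2\nu)}\le\frac12$.

Divide the motion into attempts. Each starts in $O$, runs for a time $T_0$, and then continues until $Z$ is in $O$ or has left the domain. An attempt has mean length at most $T_0+C_\iota\log(1/\delta)$. It ends in an exit with probability at least $\frac12e^{-(\hat E+C\iota+o(1))/\nu}$. The strong Markov property, with $\iota$ small, gives the second estimate in (i). The last assertion of the theorem follows from (i) and Theorem \ref{T1}(iii). \qed

\subsection{Proof of Theorem \ref{T3}}\label{window}

\begin{lemma}\label{MP}
Let $\rho Y=\Delta'Y+v\cdot\nabla Y$ on a Euclidean space, where $\Delta'$ is the Laplacian in some of the variables and $|v(\zeta)|\le C(1+|\zeta|)$.
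\begin{enumerate}
\item If $|Y|\le C\log(2+|\zeta|)$, then $Y=0$.
\item If $\rho Y=Y''+vY'$ on $\RR$, with $v$ continuous, and $Y=O(\log|y|)$ as $y\to-\infty$, then either $Y\equiv0$ or $YY'>0$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
For small $\eta>0$, the function $(1+|\zeta|^2)^\eta$ is a supersolution. Comparison with its small multiples proves (i). In the setting of (ii), it gives $Y\le\max\{Y(y_0),0\}$ on every half-line $(-\infty,y_0]$. Suppose that $Y\not\equiv0$ and $YY'\le0$ at $y_0$, say $Y(y_0)\ge0\ge Y'(y_0)$. Since $(e^{\int v}Y')'=\rho e^{\int v}Y$, we get $Y'<0$ to the left of $y_0$. This contradicts the bound.
\end{proof}

\noindent\emph{Parts (i) and (ii).} Take $\delta=\sqrt\eps$. Then \eqref{scal} holds with $\hat\ell=\ell$. The substitution $\hat q_s=(\rho+2\la)\,t\,n/P_n$ in \eqref{w0} gives, with $y=n\cdot z$,
\begin{equation}\label{w0real}
P_nw^0=\sup_{t>0}\big\{(\rho+2\la)(ty-\tfrac12t^2)+mt^\beta\big\}=\tfrac{\rho+2\la}2y_+^2+my_+^\beta+O(1).
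\end{equation}
By Proposition \ref{blow}, $W_0(x_\mu)=O(\eps)$. So Proposition \ref{visc} gives local bounds for the functions
\[
\eps^{-1}W_\eps(x_\mu+\sqrt\eps z)-\rho^{-1}\Delta_k\Phi_0(\bar x)
\]
and for their gradients. They solve semilinear equations with principal part $\Delta$. By interior elliptic estimates they are precompact in $C^2_{\rm loc}$. Every limit $w$ satisfies
\begin{gather}
\rho w=\Delta w+Az\cdot\nabla w+\tfrac12\nabla w\cdot P\nabla w,\label{limeq}\\
|\nabla w|\le C(1+|z|),\qquad |w-w^0|\le C\log(2+|z|).\label{limb}
\end{gather}
For $m\le0$ we may take $\mu\le0$. Then $W_0(x_\mu)=0$, and $C$ does not depend on $m$.

Lemma \ref{MP}(i), applied to a difference of solutions, shows that $w$ is unique. It also gives the uniqueness in (i). To see that $w$ depends only on $y$, note that $n^\perp$ is invariant under $A$. The function $Y(z,z')=w(z+z')-w(z)$ on $\RR^d\times n^\perp$ has at most logarithmic growth and solves
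\[
\rho Y=\Delta_zY+\Big(Az+\tfrac12P\big(\nabla w(z+z')+\nabla w(z)\big)\Big)\cdot\nabla_zY+Az'\cdot\nabla_{z'}Y .
\]
Hence $Y=0$. By \eqref{w0real}--\eqref{limb}, $\phi_m=P_nw$ has the properties in (i). The rescaled drift converges in $C^1_{\rm loc}$ to $Az+P\nabla w$, which is \eqref{limdrift}. Its $n$-component is $g_m(y)$. The limiting drift is smooth and grows at most linearly, so the processes converge as well.

If $\mu\eps^{-1/(2\alpha)}\to-\infty$, then $R(\mu)/\sqrt\eps\to\infty$. By Theorem \ref{T1}(ii), the same argument applies with $w^0=0$, and uniqueness gives $w=0$.

\medskip\noindent\emph{Part (iii).} Both $0$ and $\phi^+=(\rho+2\la)(\frac12y^2+\frac1\rho)$ solve \eqref{NF}. Apply Lemma \ref{MP}(ii) to $\phi_m$ and to $\phi_m-\phi_{m'}$, and its mirror image to $\phi^+-\phi_0$. The signs of these functions are known at one end, and we obtain
\[
\phi_m>0,\qquad\phi_m'>0,\qquad \phi_m'>\phi_{m'}'\ \ (m>m'),\qquad \phi_0'>(\rho+2\la)y .
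\]
Thus $g_m$ is strictly increasing in $m$ and is positive for $y\le0$. Moreover,
\[
g_0(y)>\max\{-\la y,\kappa y\}\ge0 .
\]
On the other hand, fix a large $y_1$. For very negative $m$, the function $w^0$ vanishes at $y=y_1$, and \eqref{limb} gives $\phi_m(y_1)<\la y_1^2/2$. Then $\int_0^{y_1}g_m<0$, so $g_m$ takes negative values.

Equation \eqref{NF} can be written as
\[
g_m'+\tfrac12g_m^2=\rho\phi_m+\tfrac12\la^2y^2-\la .
\]
The right side has positive derivative for $y\ge0$. So the slopes at successive zeros of $g_m$ increase strictly, and $g_m''>0$ at a zero with slope $0$. The first zero, if there is one, has slope at most $0$ and hence lies in $(0,\sqrt{2/\la})$. If its slope is $0$, it is the only zero. If its slope is negative, there is a second zero, by the growth of $\phi_m$. That zero has positive slope, and there is no third.

Hence $g_m$ has two, one or no zeros according as $\min_{[0,\sqrt{2/\la}]}g_m$ is negative, zero or positive. This minimum is strictly increasing in $m$. It is continuous for $m\le0$, by the uniform bounds \eqref{limb} and uniqueness. This gives $m_*<0$.

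The zeros of the limit in \eqref{limdrift} are the points $-\phi_m'(y)A^{-1}Pn/P_n$ with $g_m(y)=0$. The eigenvalues there are $g_m'(y)$ and those of $A$ on $n^\perp$. By $C^1_{\rm loc}$ convergence, it remains to show that, if $N$ is small, all zeros of $f_\eps+\eps k$ in $N$ lie within $C(\sqrt\eps+|\mu|^\alpha)$ of $x_\mu$.

If not, there are zeros at distances $\delta_j\to0$ with $\sqrt{\eps_j}+|\mu_j|^\alpha=o(\delta_j)$. By Propositions \ref{visc} and \ref{blow}, the magnifications of $W_{\eps_j}$ at scale $\delta_j$ converge to $(\rho+2\la)y_+^2/(2P_n)$, which is $C^1$. So the rescaled drifts converge locally uniformly to $Az+(\rho+2\la)y_+Pn/P_n$. This field must then vanish at a point of the unit sphere. But its $n$-component vanishes only for $y=0$, and there the field equals $Az\ne0$. \qed

\subsection{Application to the shallow lake problem}

We now prove Theorem \ref{T4}. We use the following known facts about the value function \eqref{lakeV}, for small $\sigma>0$.
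\begin{itemize}
\item $V$ is a classical solution of
\begin{equation}\label{lakeHJB}
\eps x^2V''=\rho V+\bar uV'+\ln(-V')+1+cx^2,
\end{equation}
and the optimal load is $u=-1/V'$ \cite[Proposition 4.2 and Theorem 3]{KL24}.
\item $V+cx^2/(\rho+2b-\sigma^2)$ is decreasing, and $V\le\rho^{-1}\ln\big((b+\rho)/\sqrt{2ec}\big)$ \cite[Proposition 2]{KL23}.
\item As $\sigma\to0$, $V$ converges locally uniformly to the deterministic value function (\cite[Corollary 2.2]{KL23} and \cite[Theorems 1 and 2]{KL24}).
\end{itemize}
The control $u\equiv1$ also gives $V\ge-C(1+x^2)$. All bounds below are uniform for small $\sigma$ and for $c$ in compact subsets of $(0,\infty)$.

\medskip\noindent\emph{Step 1: Assumption \ref{A1}.} Note that $(b-\frac12)x\le\bar u\le bx$ and $V'\le-x/C$. For a lower bound on $V'$ (cf.\ \cite[Lemma 5.1]{KL24}), fix $0<x_1<x_2$. If $C_1$ is large, the right side of \eqref{lakeHJB} is negative at every point of $[x_1,x_2+1]$ where $V'\le-C_1$. If $V'\le-C_1$ at a point of $[x_1,x_2]$, this inequality therefore persists on an interval of length one. For large $C_1$ that contradicts the bounds on $V$.

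For large $x$ we have $u\le C/x<\bar u$, so the drift $u-\bar u$ is negative. For small $x$, put $\vartheta=\bar u/u=-\bar uV'$. At a point where $\vartheta=1$, equation \eqref{lakeHJB} gives $\eps x^2V''=\rho V-\ln\bar u+cx^2\ge1$. At such a point,
\[
\vartheta'=\frac{\bar u'}{\bar u}-\bar uV''\le\frac Cx-\frac{b-1/2}{\eps x}<0 .
\]
So if $\vartheta(x_0)\ge1$ for a small $x_0$, then $-V'\ge1/(bx)$ on $(0,x_0]$. This is impossible, since $V$ is bounded above. Hence $u>\bar u$ for small $x$, and every sufficiently large compact interval in $(0,\infty)$ is positively invariant.

In the variable $y=\ln x$, equation \eqref{lakeHJB} is \eqref{HJB} with $k=-1$ and
\[
H=-\frac{\bar u(x)}x\,p-\ln(-p)+y-1-cx^2 .
\]
Let $\cK$ be an invariant interval and $\Omega$ a bounded open interval containing it. Over $\Omega$, the derivatives $\partial_yV$ and the stationary costates $-x/\bar u(x)$ lie in a compact subinterval of $(-\infty,0)$. Outside a neighbourhood of that subinterval, replace $-\ln(-p)$ by a smooth extension whose second derivative lies between positive constants. This changes neither $V$ nor the steady states. Assumption \ref{A1} now holds near every $c>0$, and $V_0$ is the deterministic value function of the lake.

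\medskip\noindent\emph{Step 2: the oligotrophic branch.} In the variables $(x,u)$, the Pontryagin system is
\[
\dot x=u-\bar u(x),\qquad \dot u=u\big(2cxu-\rho-\bar u'(x)\big).
\]
At a steady state its Jacobian has trace $\rho$ and determinant $2x\bar u^2\bar c'(x)$. So the state is regular if $\bar c'<0$, and then $\la(\la+\rho)=-2x\bar u^2\bar c'$.

On $(0,\frac12]$ we have $r''>0$ and $\bar u\ge(b-\frac25)x>\rho x$. The set where $\bar c>0$ in $(0,\frac12]$ is thus an interval starting at $0$, and on it
\[
\frac{\bar c'}{\bar c}=-\frac{r''}{\rho+\bar u'}-\frac1x-\frac{\bar u'}{\bar u}<-\frac1x+\frac\rho{\bar u}<0 .
\]
Also $\bar c(0^+)=\infty$. Hence $x_-(c)$ is unique and regular, and there is no steady state to its left. It is defined for $c\ge\bar c(\frac12)$ if $\bar c(\frac12)>0$, and for all $c>0$ otherwise.

\medskip\noindent\emph{Step 3: optimality is lost on this branch.} The planar system \eqref{PS} has divergence $\rho>0$, so it has no periodic orbit. By the Poincar\'e--Bendixson theorem, the limit set of an optimal orbit contains a steady state, which is optimal by Lemma \ref{basic}(iii). For large $c$ the only steady state is $x_-(c)$, so it is optimal.

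If $x<x'$, the constant load $\bar u(x')$ keeps the lake below $x'$. Hence
\begin{equation}\label{comp}
\rho V_0(x)\ge\ln\bar u(x')-cx'^2 .
\end{equation}
Suppose first that $\bar c(\frac12)\le0$. Choose $x'$ with $\bar u(x')>\max_{[0,1/2]}\bar u$. Then \eqref{comp} shows that $x_-(c)$ is not optimal for small $c$. Otherwise, take $x=\frac12$ and $x'=2$. We have $\bar u(2)=4\bar u(\frac12)$, and the hypothesis on $(b,\rho)$ gives
\[
c=\bar c(\tfrac12)=\frac{2(b+\rho-0.64)}{b-0.4}\le0.36 .
\]
The right side of \eqref{comp} exceeds the stationary benefit at $x=\frac12$ by $\ln4-\frac{15}4c\ge\ln4-1.35>0$. So in both cases the branch contains a state that is not optimal.

\medskip\noindent\emph{Step 4: Assumption \ref{A3}.} The set of $c$ for which $x_-(c)$ is optimal is relatively closed. By Step 3 it has a boundary point, and every such point $c_*$ is interior to the domain of $x_-$. By Proposition \ref{safe}, there is an escape path $\gamma$ at $c_*$, which we write in the variable $x$.

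The costate of $\gamma$ is the derivative of $V_0$, so its velocity is a function of its position. Hence $\gamma$ is monotone and converges to another steady state. There is none to the left of $\bar x$. So $\gamma$ is the right branch of the unstable manifold, and it is unique. Condition (ii) holds because $d=1$. With $\mu=c_*-c$ we have $H_\mu=x^2$, and
\[
M=\int_{-\infty}^\infty e^{-\rho t}\big(\gamma(t)^2-\bar x^2\big)\,dt>0 .
\]
By Theorem \ref{T1}(i), the state is optimal just to the right of every boundary point and is not optimal just to the left. So there is only one boundary point. This proves (i) and (ii).

The invariant density of $\ln x$ is proportional to $\exp(\eps^{-1}\int(f_\eps-\eps)\,dy)$ \cite[Proposition 5]{KL23}. Its critical points are the zeros of the drift, and a sink is a mode. So (iii) follows from Theorem \ref{T3}(iii), with $t_*=2^{-1/(2\alpha)}|m_*|/\Theta$. \qed

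\section{Further results}\label{further}

We first explain why a fold is not to be expected under patient management; compare \cite{W06} on Skiba points for small discount rates. The benefit of standing still is $\pi(x,\mu)=-L(x,0,\mu)=\min_pH(x,p,\mu)$.

\begin{propos}\label{patient}
Let Assumption \ref{A1}(i) hold for $\mu$ in a compact interval, and let $\cK$ be convex or a torus. Suppose that, for each $\mu$, all maximisers of $\pi(\cdot,\mu)$ on $\cK$ are interior and nondegenerate. Then, for all sufficiently small $\rho$, no optimal steady state has a zero eigenvalue. If $d=1$, every optimal steady state is regular.
\end{propos}

\begin{proof}
Take optimal steady states $x_j$ for $\rho_j\to0$, with $(x_j,\mu_j)\to(x,\mu)$. One can move to any $x'\in\cK$ in unit time at bounded cost and stay there. So $\pi(x_j,\mu_j)\ge\pi(x',\mu_j)-C\rho_j$, and $x$ maximises $\pi(\cdot,\mu)$. The Jacobian determinants of \eqref{PS} at these steady states converge to
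\[
\det\nabla^2_{(x,p)}H=\det H_{pp}\,\det\nabla^2_x\pi\ne0 .
\]
If $d=1$ the limit is negative, so the steady states are saddles. Their stable directions are not vertical, since $H_{pp}>0$.
\end{proof}

The hypothesis allows the best stationary state to jump from one local maximum of $\pi$ to another as $\mu$ varies.

\begin{propos}\label{twins}
Every problem satisfying Assumptions \ref{A1} and \ref{A2} has a twin.
\end{propos}

\begin{proof}
Extend $H$ and $\Phi_\mu$ smoothly from a neighbourhood of $\bar x$ to a torus, interpolating between $H$ and $\frac12|p|^2$ with a cutoff in $x$. Add to $H$ the function $\rho\Phi_\mu-H(x,\nabla\Phi_\mu,\mu)$, which vanishes near $\bar x$. Then $\Phi_\mu\pm C\eps$ are a supersolution and a subsolution of \eqref{HJB}. Since $H$ grows quadratically, there is a classical solution $V$ between them \cite{AC}.

The functions $\psi=\eps^{-1}(V-\Phi_\mu)(x+\eps\,\cdot)$ are uniformly bounded and satisfy $|\Delta\psi|\le C(1+|\nabla\psi|^2)$. Such functions have uniformly bounded gradients \cite[Chapter 4]{LU}, so Assumption \ref{A1} holds. Finally, $V_0=\Phi_\mu$. Thus $\bar x$ is optimal and $D_0=U>0$ on $\partial N$. By Lemma \ref{gap}, $\bar x$ is safe.
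\end{proof}

\begin{rmk}\upshape
Every $\alpha\in(\frac12,1)$ occurs in every dimension, and complex leading eigenvalues occur when $d\ge2$. On a torus, take
\[
L=\tfrac12|v-a(x)|^2+\chi(x)-\mu\chi_1(x).
\]
Assumption \ref{A1} holds by the classical Bernstein estimate. Let the vector field $a$ have a source at $\bar x$, with a diagonalisable Jacobian $F$ whose eigenvalues have real parts larger than $\rho$. Let $\gamma$ be an orbit of $a$ that leaves $\bar x$ at the slowest rate and ends in a sink. Let $\chi\ge0$ vanish exactly on the union of the closure of $\gamma$ and a small ellipsoid about $\bar x$, on whose boundary $a$ points outward. Let $\chi_1\ge0$ vanish near $\bar x$, but not identically on $\gamma$.

For $\mu=0$ we have $L\ge0$, so $\bar x$ is optimal. Its stable subspace is $z=-\big(\int_0^\infty e^{\rho t}e^{-Ft}e^{-F^Tt}dt\big)p$, so it is regular, and $\operatorname{spec}A=\rho-\operatorname{spec}F$. Since $\Psi_0=0$, escape paths have zero cost, and $\gamma$ is the only one. Finally, $M=\int e^{-\rho t}\chi_1(\gamma)\,dt>0$.

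In these examples, a twin is obtained by adding to $L$ any smooth nonnegative function of $x$ that vanishes near $\bar x$ but not identically on $\gamma$. That function may be arbitrarily small.
\end{rmk}

\end{document}
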